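\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pE}{\widetilde{\mathbf{E}}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\proj}{\mathrm{proj}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Learning General Halfspaces with Massart Noise\\ Under Subgaussian Distributions}
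\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study learning general halfspaces with Massart noise when the marginal distribution is constrained only through its low-dimensional projections. We give an algorithm with error $\opt+\eps$ and running time $2^{\polylog(d/\eps)}$ for every subgaussian distribution on $\R^d$ whose projections of dimension up to $\log(1/\eps)$ have bounded density. The noise rate may equal $1/2$. No independence, log-concavity, functional inequality or lower bound on the density is assumed. If the density bound holds only up to dimension $k$, the running time is $\exp(\eps^{-O(1/k)}\polylog(d/\eps))$, and we prove a statistical query lower bound of $\exp(\eps^{-\Omega(1/k)})$. The same method learns intersections of polynomially many halfspaces in quasi-polynomial time.

Our main structural result says that on every large subpopulation, the directions with very light tails are covered by quasi-polynomially many small balls. Their centers can be found by semidefinite programming.
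\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

A halfspace is a function $f(x)=\sign(\ip{w^*}{x}-t^*)$ on $\R^d$, where $\|w^*\|=1$. It is \emph{homogeneous} if $t^*=0$, and we say \emph{general} when the threshold is unrestricted. We work in the following model~\cite{MN06}.

\begin{definition}[Learning with Massart Noise]
The learner receives i.i.d.\ examples $(x,y)$. The point $x$ is drawn from an unknown member of a known family of distributions. The label $y$ equals $-f(x)$ with probability $\eta(x)\le\eta$ and $f(x)$ otherwise, where the halfspace $f$ and the function $\eta(\cdot)$ are unknown. The goal is a hypothesis $h$ with $\pr[h(x)\ne y]\le\opt+\eps$, where $\opt=\pr[f(x)\neq y]$.
\end{definition}

We allow $\eta=1/2$. In that case the model says only that some halfspace is a Bayes optimal classifier.

Building on~\cite{ABHU15,ABHZ16}, Diakonikolas, Kontonis, Tzamos and Zarifis~\cite{DKTZ20a} showed that for \emph{homogeneous} halfspaces and $\eta<1/2$, the form of the marginal hardly matters. Their polynomial-time algorithm needs three properties of the two-dimensional projections: a tail bound (concentration), an upper bound on the density (anti-concentration), and a lower bound on the density near the origin (anti-anti-concentration). The last property drives the analysis. Every homogeneous hyperplane passes through the origin, so a wrong hypothesis always has misclassified points close to its own boundary.

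This argument fails for general halfspaces, whose errors may lie far out in the tail. For the Gaussian marginal, the problem has complexity $d^{\Theta(\log(1/\eps))}$ in the statistical query (SQ) model when $\eta<1/2$ is constant~\cite{DKKTZ22}. The algorithm uses the fact that a Gaussian has mass beyond every hyperplane. Other distributions can end abruptly, as a cube does at its faces. For subgaussian marginals with bounded densities, the best bound we know of is the $d^{\poly(1/\eps)}$ time of agnostic learning. We ask:
\begin{quote}
\emph{Which conditions on low-dimensional projections make general halfspaces learnable with Massart noise? Is any lower bound on the density needed?}
\end{quote}

\subsection{Our Results}

We show that no lower bound on the density is needed for quasi-polynomial time. What matters is the dimension up to which the upper bound holds.

\begin{definition}[Regular distributions]\label{def:regular}
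Let $K,U,k\ge1$. A distribution on $\R^d$ is \emph{$(K,U,k)$-regular} if:
\begin{enumerate}
\item $\pr[|\ip ux|\ge t]\le 2e^{-t^2/K^2}$ for all unit vectors $u$ and all $t\geq 0$ (concentration).
\item Its projection onto any subspace of dimension $j\le k$ has density at most $U^j$ (anti-concentration).
\end{enumerate}
\end{definition}

\begin{theorem}[Learning General Halfspaces with Massart Noise]\label{thm:main}
There is an algorithm that learns general halfspaces with Massart noise of rate $\eta\le1/2$ under every $(K,U,k)$-regular distribution. It achieves error $\opt+\eps$ with probability at least $9/10$, and its sample complexity and running time are
\[
\exp\Big(\big(KU\,\eps^{-1/k}\log(d/\eps)\big)^{O(1)}\Big).
\]
\end{theorem}

Theorem~\ref{thm:general} is a more general statement, which also allows exponential tails and discrete distributions. It has the following consequence.

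\begin{corollary}\label{cor:examples}
General halfspaces with Massart noise of rate $\eta\le 1/2$ can be learned in time $2^{\polylog(d/\eps)}$, with a halfspace as hypothesis, under each of the following marginals:
\begin{enumerate}
\item any $(K,U,k)$-regular distribution with $K,U\le\polylog(d/\eps)$ and $k\ge\log(d/\eps)$;
\item any isotropic log-concave distribution;
\item any mixture, with any number of components, of distributions as in 1 (with common parameters) and 2.
\end{enumerate}
\end{corollary}

The first item includes an \emph{arbitrary} subgaussian vector plus independent Gaussian noise of variance $1/\polylog(d/\eps)$. Such a distribution can have exponentially many well-separated modes and complicated dependencies among its coordinates. For $\eta=1/2$ and $\eps=1/\poly(d)$, we know of no earlier quasi-polynomial bound even for the Gaussian, where~\cite{DKKTZ22} takes time $d^{O(\log(1/\eps))}2^{\poly(1/\eps)}$.

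The term $\eps^{-O(1/k)}$ in the exponent is necessary for SQ algorithms.

\begin{theorem}[Lower Bound]\label{thm:lower}
For every $k\ge1$ and every $n$ above an absolute constant, there is an isotropic $(O(1),O(1),k)$-regular distribution in dimension $n^2+1$ with the following property. Any SQ algorithm that learns general halfspaces under it, with $\eta=1/3$ and $\eps=n^{-5k}$, makes $2^{\Omega(n)}$ queries or uses tolerance $2^{-\Omega(n)}$. Moreover, its two-dimensional projections have density $\Omega(1)$ on a disc of radius $\Omega(1)$ around the origin.
\end{theorem}

For $k=2$, the hard distribution satisfies all three conditions of~\cite{DKTZ20a}. So those conditions allow exponential SQ complexity once the target has a threshold. Together, the two theorems locate the transition: quasi-polynomial time is possible for $k=\Omega(\log(1/\eps)/\log\log(1/\eps))$, and SQ algorithms cannot achieve it for $k$ of smaller order.

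Our method also applies to polytopes.

\begin{corollary}[Intersections of Halfspaces]\label{cor:intersections}
Intersections of $m$ halfspaces can be learned from noiseless examples to error $\eps$ in time $2^{\polylog(dm/\eps)}$ under the marginals of Corollary~\ref{cor:examples}, with $\eps/m$ in place of $\eps$.
\end{corollary}

The polynomials in our exponents are large and involve $\log d$. For constant $\eps$, polynomial regression is therefore faster. We also leave open whether subexponential tails would suffice in Definition~\ref{def:regular}.

\subsection{Technical Overview}

Suppose the current hypothesis predicts $+1$ on a set $S$ that contains mass $\eps$ from the negative side of $f$. We would like a nonnegative test function concentrated on these errors. If $-\ip{w^*}{x}$ has a noticeable upper tail on $S$, a polynomial of polylogarithmic degree works. Otherwise we call the direction $-w^*$ \emph{light} on $S$. Light directions do exist, and $S$ is an arbitrary set produced by the algorithm.

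We show that \emph{every} set of mass $\eps$ has few light directions. The reason is that upper bounds on tails imply lower bounds. By Talagrand's comparison theorem, a subgaussian vector is at most a constant times larger than a Gaussian in every norm. If its second moment matrix is non-degenerate, then trace duality turns the upper bound for a dual norm into a lower bound for the original norm. We prove a one-sided version of this (Lemma~\ref{lem:reverse}): a set of directions that are simultaneously light has polylogarithmic Gaussian width. Anti-concentration in $k$ dimensions serves only to keep the second moment matrix on $S$ non-degenerate outside $k$ dimensions.

To \emph{find} the light directions, we solve a sum-of-squares relaxation and tilt the solution by a random linear function. The means of the tilted solutions are actual vectors that are simultaneously light, so they have small Gaussian width. By Gaussian integration by parts, a typical tilted solution then has small variance. We add its mean to a list, exclude a ball around it, and repeat (Lemma~\ref{lem:list}).

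This gives two cases. Either a polynomial exposes the errors, or an element of the list halves our distance to $w^*$. In the second case we restrict $S$ using the improved guess and apply the same argument to the residual vector. After logarithmically many steps, the guess itself exposes the errors. A local search over hypotheses that may abstain turns these tests into a learner.

\subsection{Related and Prior Work}

\paragraph{Prior Work on Learning with Massart Noise}
Without assumptions on the marginal, error $\opt+\eps$ is SQ-hard~\cite{CKMY20,DK22}. For general halfspaces under the Gaussian, see~\cite{DKKTZ22}, and~\cite{DIKL26} for testable learning. The recent paper~\cite{MMV26} reports that the efficient learners known to reach excess error $\eps$ beyond the Gaussian use comparison queries. Searching for a nonnegative function that witnesses an error is the certificate approach of~\cite{DKTZ20b,CKMY20,DKKTZ22}, and our local search is in the spirit of multicalibration~\cite{HKRR18}. Our lower bound uses a hidden direction~\cite{DKS17} and a polynomial embedding, as in~\cite{DK22}.

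\paragraph{Comparison to Agnostic and Reliable Learning}
Polynomial regression achieves error $\opt+\eps$ for arbitrary labels in time $d^{\poly(1/\eps)}$ under subgaussian anti-concentrated marginals~\cite{KKMS08,CKKMS24}. SQ algorithms need this much even for the Gaussian~\cite{DKPZ21}. Error $O(\opt)+\eps$ is achievable in polynomial time for log-concave marginals~\cite{Zhe26}. One-sided polynomials are a standard tool in reliable learning~\cite{KT14,DRZ24}. For recent results on intersections of halfspaces and other multi-index models under Gaussian and log-concave marginals, see~\cite{DIKM26,DKM26}.

\paragraph{Origins of the Techniques}
For symmetric sets, a reverse comparison like Lemma~\ref{lem:reverse} follows from Pisier's $K$-convexity estimate~\cite{Pis89} and the trace argument of Bourgain~\cite{Bou91} (see~\cite[Section~4]{EL14}). We adapt Pisier's proof to one-sided suprema. Talagrand's theorem was used to analyze sum-of-squares relaxations in~\cite{DHPT25}, which certifies \emph{upper} bounds on subgaussian moments. Rounding by Gaussian reweighting comes from~\cite{BKS15,BKS17}, and the idea that random tilts reduce variance comes from~\cite{Eld13}.

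\section{Preliminaries}

Throughout, $d\ge2$, accuracy parameters lie in $(0,1/2]$, $\|\cdot\|$ is the Euclidean norm, and $G$ is a standard Gaussian vector in $\R^d$. For $W\subseteq\R^d$, let $h_W(x)=\sup_{w\in W}\ip wx$. Running times count arithmetic operations.

\begin{definition}
A random vector $x$ is \emph{$K$-dominated} if $\E\exp\big(N(x)/(K\,\E N(G))\big)\le2$ for every nonzero seminorm $N$ on $\R^d$.
\end{definition}

Subgaussian and isotropic log-concave vectors are dominated (Appendix~\ref{app:examples}). For a $K$-dominated $x$,
\begin{equation}\label{eq:dom}
\pr[N(x)\ge tK\,\E N(G)]\le2e^{-t}\qquad\text{and}\qquad \|N(x)\|_{L^2}\le2K\,\E N(G).
\end{equation}

A \emph{subpopulation} is a function $\pi:\R^d\to[0,1]$. Its \emph{mass} is $\E\pi(x)$, and its \emph{law} has density $\pi/\E\pi(x)$ with respect to the law of $x$.

\begin{claim}\label{clm:sub}
Let $x$ be $K$-dominated, and suppose that $\pr[\|\proj_Vx\|^2\le2k\sigma^2]<\tau/2$ for every $k$-dimensional subspace $V$. Then the law of any subpopulation of mass at least $\tau$ is $K\log_2(2/\tau)$-dominated. Its second moment matrix has fewer than $k$ eigenvalues below $\sigma^2$.
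\end{claim}
\begin{proof}
Let $Z=N(x)/(K\,\E N(G))$ and $\ell=\log_2(2/\tau)$. Under the new law, Jensen's inequality gives $\E e^{Z/\ell}\le(2/\tau)^{1/\ell}=2$. Suppose there are $k$ eigenvalues below $\sigma^2$, and let $V$ be the span of their eigenvectors. By Markov's inequality, at least half of the subpopulation has $\|\proj_Vx\|^2\le2k\sigma^2$, a contradiction.
\end{proof}

\begin{fact}[see~\cite{LT91}]\label{fact:gauss}
There are absolute constants $C_0\geq 1$ and $c_0>0$ such that:
\begin{enumerate}
\item If $N$ is a seminorm and $\pr[N(G)\le1]\ge1/2$, then $\E N(G)\le C_0$.
\item (Sudakov) If $W$ contains $M$ points at pairwise distances at least $1/4$, then $\E h_W(G)\ge c_0\sqrt{\log M}$.
\end{enumerate}
\end{fact}

A \emph{pseudo-expectation} of even degree $D$ is a linear functional $\pE$ on polynomials in $w\in\R^d$ of degree at most $D$, with $\pE1=1$ and $\pE Q^2\ge0$. It \emph{satisfies} $A\ge0$ if $\pE[AQ^2]\ge0$ whenever the degree permits. Pseudo-expectations satisfying given constraints are the solutions of a semidefinite program with $d^{O(D)}$ variables. They obey the Cauchy--Schwarz inequality. If $\pE$ satisfies $\|w\|^2\le1$, then $0\le\pE\|w\|^{2j}\le1$, and hence every monomial has pseudo-expectation in $[-1,1]$. We also use that a nonnegative univariate polynomial is a sum of squares.

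\section{Main Structural Result: Few Directions Are Light}

In this section, $X$ is a $1$-dominated random vector, not necessarily centered. We assume that $\Sigma=\E XX^\top$ has at most $k$ eigenvalues below $\sigma^2$, where $\sigma\le1$.

\subsection{A reverse Gaussian comparison}

\begin{lemma}[Reverse comparison]\label{lem:reverse}
For every subset $W$ of the unit ball with $0\in W$,
\[
\E h_W(G)\le O\Big(\sqrt k+\sigma^{-4}\log^4(2d)\,\big(1+\|h_W(X)\|_{L^2}\big)\Big).
\]
\end{lemma}

\begin{proof}
By monotone convergence we may assume that $W$ is finite. Write $h=h_W\geq 0$. Let $H(x)=\max_{w\in W}|\ip wx|$, which is a seminorm, and let $\omega=\E H(G)$. We will bound $\omega\ge\E h(G)$.

Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalue at least $\sigma^2$. Then $\sigma^4\Pi\preceq\Sigma^2$, so $\E H(\sigma^2\Pi G)\le\E H(\Sigma G)$ by convexity. Also $H(x)\le h(x)+h(-x)$. Therefore
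\begin{equation}\label{eq:width}
\omega\le\E\|G-\Pi G\|+\E H(\Pi G)\le\sqrt k+2\sigma^{-2}\,\E h(\Sigma G).
\end{equation}

Let $\varphi(g)\in W$ maximize $\ip w{\Sigma g}$, and let $\varphi=\sum_{j\ge0}\varphi_j$ be its Hermite decomposition by degree. Then $\varphi_0$ is a constant vector in the unit ball, $\sum_j\E\|\varphi_j(G)\|^2\le1$, and $\varphi_1(g)=Ag$ with $A=\E[\varphi(G)G^\top]$. Hence
\begin{equation}\label{eq:trace}
\E h(\Sigma G)=\mathrm{tr}(A\Sigma)=\E\ip X{AX}.
\end{equation}

We next bound $\ip x{Ag}$ for a typical $g$ and all $x$. By Mehler's formula, for almost every $g$ and all $|t|\le1/2$,
\[
\sum_jt^j\varphi_j(g)=\E\,\varphi\big(tg+\sqrt{1-t^2}\,G\big)\in\mathrm{conv}(W).
\]
Call such a $g$ \emph{typical} if also $\sum_j\|\varphi_j(g)\|^2\le4$. Then $G$ is typical with probability at least $3/4$. Let $n=\lceil\log_2(2d)\rceil$. For typical $g$, the terms with $j>n$ sum to a vector of norm at most $2^{1-n}\le1/d$. So for every $x$, the polynomial $F(t)=\sum_{j\le n}t^j\ip x{\varphi_j(g)}$ satisfies
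\[
F(t)\le h(x)+\|x\|/d\qquad\text{and}\qquad|F(t)|\le H(x)+\|x\|/d\qquad\text{for }|t|\le1/2.
\]
Markov's inequality for polynomials, applied twice, gives $|F''|\le4n^4\max|F|$ on this interval. Fix $\rho\in(0,1/2]$. Taylor's theorem gives $F'(0)\le(F(\rho)-F(0))/\rho+2\rho n^4\max|F|$, and so
\[
\ip x{Ag}\le\Psi(x):=\frac{h(x)+|\ip{\varphi_0}x|+\|x\|/d}{\rho}+2\rho n^4\big(H(x)+\|x\|/d\big).
\]
Note that the two-sided quantity $H$ has a small coefficient here.

Define the seminorm $N(g)=\sup_{x\ne0}|\ip x{Ag}|/\Psi(x)$. We have $N(g)\le1$ when both $g$ and $-g$ are typical, an event of probability at least $1/2$. Thus $\E N(G)\le C_0$ by Fact~\ref{fact:gauss}. We now use Cauchy--Schwarz, and apply~\eqref{eq:dom} to $N$ and to the seminorms appearing in $\Psi$:
\[
\E\ip X{AX}\le\E[N(X)\Psi(X)]\le2C_0\Big(\frac{\|h(X)\|_{L^2}+4}{\rho}+4\rho n^4(\omega+1)\Big).
\]
Take $\rho=\sigma^2/(32C_0n^4)$. Together with~\eqref{eq:width} and~\eqref{eq:trace}, this gives
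\[
\omega\le\sqrt k+O(\sigma^{-4}n^4)\big(\|h(X)\|_{L^2}+4\big)+(\omega+1)/2.
\]
Rearranging proves the lemma.
\end{proof}

\subsection{Listing the light directions}

We measure upper tails with a shifted Chebyshev polynomial. For an integer $p\ge64$, let
\[
P(t)=\mathrm{Ch}_p\Big(1+\frac{t-1}{8p}\Big),
\]
where $\mathrm{Ch}_p$ is the Chebyshev polynomial of the first kind of degree $p$.

\begin{claim}\label{clm:cheb}
\emph{(a)} If $\|e\|\le1$, then $\E[P(\ip eX)^4\,\1\{\ip eX\le1\}]\le3$.
\emph{(b)} For all real $t$, we have $t\le2+2^{-\sqrt p/4}P(t)^2$.
\end{claim}
\begin{proof}
On $[1-16p,1]$ we have $|P|\le1$. For $t<1-16p$, the bound $|\mathrm{Ch}_p(z)|\le|2z|^p$, valid for $|z|\geq 1$, gives $|P(t)|\le(|t|/(4p))^p$. Domination gives $\E|\ip eX|^{4p}\le2(4p)!\le2(4p)^{4p}$. This proves (a).

For (b), assume $t\ge2$. Since $\mathrm{Ch}_p(1+z)\ge\frac12(1+\sqrt{2z})^p$ for $z\geq 0$, we have $P(2)\ge2^{\sqrt p/2-1}\ge1+2^{\sqrt p/4}$. The polynomial $P$ is convex on $[1,\infty)$ and $P(1)=1$. Hence $P(t)^2\ge P(t)\ge(t-1)2^{\sqrt p/4}$.
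\end{proof}

For $B\ge1$, call a vector $e$ in the unit ball \emph{$(p,B)$-light} if $\E P(\ip eX)^4\le B$.

\begin{lemma}[Light directions can be listed]\label{lem:list}
Let $B\geq 1$. For a suitable $p=\poly(k,1/\sigma,\log(2dB))$, there is a randomized algorithm with the following guarantee. It is given the moments of $X$ of degree at most $4p$, to accuracy $d^{-O(p)}$. In expected time $d^{O(p)}$ it outputs a list $\cL$ of at most $e^p$ vectors in the unit ball. Every $(p,B)$-light vector is within distance $1/2$ of $\cL$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:reverse}, there is $\Delta=O(\sqrt k+\sigma^{-4}\log^4(2d))$ such that, for every subset $W$ of the unit ball containing $0$,
\begin{equation}\label{eq:Delta}
\|h_W(X)\|_{L^2}\le3\quad\Longrightarrow\quad\E h_W(G)\le\Delta.
\end{equation}
Set
\[
\lambda=64(\Delta+2),\qquad q=2\lceil50\lambda^2\rceil,\qquad\chi=4d\,e^{2\lambda^2+2q},\qquad M=1+\lceil e^{(\Delta/c_0)^2}\rceil.
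\]
None of these depends on $p$. Choose $p=O(\log^2(B\chi M))$ so that $2^{\sqrt p/2}\ge3B\chi M$.

\medskip\noindent\emph{The algorithm.}
Let $Q(w)=\E P(\ip wX)^4$, and let $\widehat Q$ be the same polynomial computed from the approximate moments. We take the accuracy high enough that the coefficients of $Q-\widehat Q$ have absolute sum at most $1/2$. Start with $\cL=\emptyset$. In each round, look for a pseudo-expectation of degree $4p+2q$ with $\pE\widehat Q\le2B$ that satisfies
\[
\|w\|^2\le1\qquad\text{and}\qquad\|w-u\|^2\ge1/8\quad\text{for all }u\in\cL.
\]
If there is none, output $\cL$. This is correct, because evaluation at a light vector $e$ farther than $1/2$ from $\cL$ would be a solution.\footnote{In that case every distribution on a sufficiently small ball near $e$ is also a solution. The feasible set thus contains a ball of inverse-exponential radius, and the ellipsoid method finds an exactly feasible point.}

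Otherwise we have a solution $\pE$, and $\pE Q\le3B$. Let $\exp_q(t)=\sum_{j\le q}t^j/j!$. We claim that $\exp_q\ge e^{-q}$ on $\R$. At the minimizer $t_0$ the derivative vanishes, so $t_0<0$ and $\exp_q(t_0)=t_0^q/q!$. This is at least $1$ if $t_0\le-q$. If $t_0>-q$, then $\exp_q(t_0)\ge e^{t_0}\geq e^{-q}$ by Taylor's theorem, since $q$ is even. For $g\in\R^d$, define
\[
r_g(w)=\exp_q(\lambda\ip gw),\qquad Z_g=\pE r_g,\qquad m(g)=\frac{\pE[r_gw]}{Z_g},\qquad V(g)=\frac{\pE[r_g\|w-m(g)\|^2]}{Z_g}.
\]
The polynomial $r_g-e^{-q}$ is a sum of squares. Hence $Z_g\ge e^{-q}$, $V(g)\ge0$ and $\|m(g)\|\le1$. Call $g$ \emph{good} if $\pE r_g^2\le\chi Z_g^2$. The algorithm samples Gaussian vectors until it finds a good $g$ with $V(g)\le1/16$. It adds $m(g)$ to $\cL$ and starts the next round.

\medskip\noindent\emph{The tilted means have small width.}
By Claim~\ref{clm:cheb}(b), the polynomial $2+2^{-\sqrt p/4}P(t)^2-t$ is a sum of squares. Substitute $t=\ip wx$, multiply by $r_g$, apply $\pE$, and use Cauchy--Schwarz. For all good $g$ and all $x$, we get
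\begin{equation}\label{eq:Y}
\ip{m(g)}x\le2+Y(x),\qquad\text{where }Y(x)=\Big(2^{-\sqrt p/2}\,\chi\,\pE P(\ip wx)^4\Big)^{1/2}.
\end{equation}
The function $Y$ does not depend on $g$, and $\E Y(X)^2\le1/M$ by the choice of $p$. So~\eqref{eq:Delta} applies to $W=\{0\}\cup\{m(g):g\text{ good}\}$, and $\E h_W(G)\le\Delta$.

The coefficient of $t^j$ in $\exp_q(t)^2$ lies in $[0,2^j/j!]$. Since $\pE\|w\|^{2j}\le1$, it follows that $\E\,\pE r_G^2\le e^{2\lambda^2}$. Thus $G$ is good except with probability $1/(4d)$, and
\begin{equation}\label{eq:mean}
\E\ip G{m(G)}\le\E h_W(G)+\E[\|G\|\,\1\{G\text{ is not good}\}]\le\Delta+1.
\end{equation}

\medskip\noindent\emph{A random tilt has small variance.}
Let $s_g(w)=(\lambda\ip gw)^q/q!$, which is a square. Since $\nabla_gr_g=\lambda(r_g-s_g)w$, differentiating $m$ gives
\[
\mathrm{div}\,m(g)=\lambda V(g)-\frac{\lambda}{Z_g}\,\pE\big[s_g\,(\|w\|^2-\ip{m(g)}w)\big]\ge\lambda V(g)-2\lambda e^q\,\pE s_g.
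\]
The inequality uses $\|w\|^2\le1$ and $-2\ip mw\le\|m\|^2+\|w\|^2$. We have $\E\,\pE s_G\le(\lambda^2/2)^{q/2}/(q/2)!$. So the subtracted term has expectation at most $2\lambda(e^3\lambda^2/q)^{q/2}\le1$.

The map $m$ is smooth and bounded, with derivatives of polynomial growth. Gaussian integration by parts therefore gives $\E\,\mathrm{div}\,m(G)=\E\ip G{m(G)}$. By~\eqref{eq:mean}, $\E V(G)\le(\Delta+2)/\lambda=1/64$. Hence each sampled $g$ is accepted with probability at least $1/2$.

\medskip\noindent\emph{The list is short.}
For an accepted $g$ and any $u$ already in $\cL$,
\[
\|m(g)-u\|^2=\pE[r_g\|w-u\|^2]/Z_g-V(g)\ge1/8-1/16.
\]
So $\cL$ is $1/4$-separated. Suppose it reaches size $M$. Let $Y_1,\dots,Y_M$ be the functions in~\eqref{eq:Y} from the $M$ rounds. Then $h_{\cL\cup\{0\}}(X)\le2+(\sum_iY_i(X)^2)^{1/2}$, which has $L^2$ norm at most $3$. By~\eqref{eq:Delta} and Sudakov's inequality, $c_0\sqrt{\log M}\le\Delta$. This contradicts the choice of $M$.
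\end{proof}

\section{Main Algorithmic Result: Proof of Theorem~\ref{thm:main}}

We prove the following statement. Appendix~\ref{app:examples} checks its hypotheses for the distributions in the introduction.

\begin{theorem}\label{thm:general}
Let $K,k\ge1$ and $0<\sigma\le1$. Suppose that $(x,y)$ satisfies the Massart condition with $\eta\le1/2$ for $f(x)=\sign(\ip{w^*}x-t^*)$, and that:
\begin{itemize}
\item[(A)] $x$ is $K$-dominated;
\item[(B)] $\pr[\|\proj_Vx\|^2\le2k\sigma^2]\le\eps/10$ for every $k$-dimensional subspace $V$;
\item[(C)] $\pr[|\ip{w^*}x-t^*|\le\delta]\le\eps$.
\end{itemize}
Then a hypothesis with error at most $\opt+12\eps$ can be computed, with probability at least $0.99$, with sample complexity and running time $\exp(\poly(K,k,1/\sigma,\log(d/(\eps\delta))))$.
\end{theorem}

These conditions do not require a density. For example, let $x$ be isotropic, and suppose that convex $1$-Lipschitz functions of $x$ have $O(1)$-subgaussian deviations from their means. Then (A) holds by Fact~\ref{fact:subg}. Also $\|\proj_Vx\|$ concentrates around $\sqrt k-O(1)$, so (B) holds with $\sigma=1/4$ and $k=O(\log(1/\eps))$. If $x$ has integer coordinates and $f$ has integer weights of quasi-polynomial size, then (C) holds with $1/\delta$ quasi-polynomial, after moving the threshold to a half-integer.

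The main step is a procedure that exposes any large part of a subpopulation lying on the wrong side of a halfspace.

\begin{proposition}[Finding a test]\label{prop:search}
Let $(x,z)\in\R^d\times[-1,1]$, where $x$ satisfies (A) and (B). Let $\theta,\delta\in(0,1/2]$ and $\Lambda=Kk\sigma^{-1}\log(d/(\eps\delta\theta))$. There are $\gamma=\exp(-\Lambda^{O(1)})\le\theta$ and a procedure \textsc{Search} with the following guarantee. It is given samples of $(x,z)$ and a subpopulation $\pi$ that it can evaluate, and it runs in time $\exp(\Lambda^{O(1)})$. Except with probability $\gamma/1000$, it does one of two things:
\begin{enumerate}
\item It returns a function $T:\R^d\to[0,1]$ with $\E[(z-\theta)\pi(x)T(x)]\le-\gamma$.
\item It returns ``none''. In this case $\E[\pi(x)\1\{\ip{w^*}x\le t^*-\delta\}]<\eps$ for every unit vector $w^*$ and every $t^*$ such that $\E[z\mid x]\le0$ on $\{\ip{w^*}x<t^*\}$.
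\end{enumerate}
\end{proposition}

\begin{proof}
Let $L=K\log_2(16/(\theta\eps))$ and $\cB=\{x:\|x\|\le L\sqrt d\}$. By~\eqref{eq:dom},
\begin{equation}\label{eq:tails}
\pr[x\notin\cB]\le\theta\eps/8\qquad\text{and}\qquad\pr[|\ip ex|\ge L]\le\theta\eps/8\quad\text{whenever }\|e\|\le1.
\end{equation}
Write $R_{u,t}=\{x\in\cB:\ip ux\le t\}$ and $\pi_{u,t}=\pi\1_{R_{u,t}}$. Suppose that $\pi_{u,t}$ has mass at least $\eps/4$. By Claim~\ref{clm:sub}, under its law the vector $X=x/L$ satisfies the assumptions of Lemma~\ref{lem:list}, with $\sigma/L$ in place of $\sigma$. We use that lemma with $B=4/\theta$, so $p=\Lambda^{O(1)}$.

Let $v(x)$ be the vector of all monomials of degree at most $2p$ in $x/(L\sqrt d)$, divided by the square root of their number. Then $\|v(x)\|\le1$ on $\cB$. The constant $1$ and the polynomials $P(\ip ex/L)^2$ with $\|e\|\le1$ can all be written as $\ip c{v(x)}$ with $\|c\|^2\le S$, for some $S=d^{O(p)}$. Set $\gamma=\theta\eps/(6S)$.

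\medskip\noindent\emph{The procedure.}
\textsc{Search} explores a tree of pairs $(u,s)$ with root $(0,1)$. A node is \emph{terminal} if $Ls\le\delta/3$. At each node, for each multiple $t$ of $\delta/3$, it does the following.
\begin{enumerate}
\item Estimate $\E[(z-\theta)\pi_{u,t}(x)v(x)v(x)^\top]$ to within $\gamma$ in operator norm. If the estimate has a unit eigenvector $c$ with eigenvalue at most $-2\gamma$, return $T(x)=\1_{R_{u,t}}(x)\ip c{v(x)}^2$.
\item If the node is not terminal, estimate the mass of $\pi_{u,t}$ to within $\eps/4$. If the estimate is at least $\eps/2$, compute the list $\cL$ of Lemma~\ref{lem:list} for $\pi_{u,t}$. Create a child $(u-s\hat e,\,s/2)$ for each $\hat e\in\cL$.
\end{enumerate}
If the tree is exhausted, it returns ``none''.

Every node has $\|u\|\le2$, so only $O(L\sqrt d/\delta)$ values of $t$ give distinct regions. The depth is $O(\log(L/\delta))$, so the tree has $\exp(\Lambda^{O(1)})$ nodes. All estimates, including the moments for Lemma~\ref{lem:list}, come from averages of bounded functions over fresh samples. By Hoeffding's inequality and a union bound, $\exp(\Lambda^{O(1)})$ samples make all of them accurate with the required probability. The sampling loops in Lemma~\ref{lem:list} can be cut off in the same way. When the estimates are accurate, any returned $T$ satisfies item~1 of the proposition.

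\medskip\noindent\emph{Correctness of ``none''.}
Suppose that the procedure returns ``none'' but some $(w^*,t^*)$ violates item~2. Let $E=\{x:\ip{w^*}x\le t^*-\delta\}$, so that $\E[\pi\1_E]\ge\eps$. Call a node \emph{accurate} if $e=(u-w^*)/s$ has norm at most $1$. The root is accurate.

We show that an accurate non-terminal node has an accurate child. Choose a grid value $t\in[t^*+Ls-\delta/3,\ t^*+Ls]$. Since $\ip ux=\ip{w^*}x+s\ip ex$, the region $R_{u,t}$ contains every $x\in E\cap\cB$ with $|\ip ex|<L$. By~\eqref{eq:tails}, $\pi_{u,t}$ has mass at least $3\eps/4$, so its list is computed.

If $x\in R_{u,t}$ and $\ip ex>L$, then $\ip{w^*}x<t-Ls\le t^*$, and so $\E[z\mid x]\le0$. By Claim~\ref{clm:cheb}(a), under the law of $\pi_{u,t}$ we therefore have
\[
\E\big[(z-\theta)P(\ip eX)^4\big]\le3-\theta\,\E P(\ip eX)^4 .
\]
If $e$ were not $(p,B)$-light, the right side would be at most $-1$. The matrix in step~1 would then have an eigenvalue at most $-3\eps/(4S)\le-3\gamma$, and a test would have been returned. So $e$ is light, and some $\hat e\in\cL$ has $\|e-\hat e\|\le1/2$. The corresponding child is accurate.

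It follows that some terminal node is accurate. At this node choose a grid value $t\in[t^*-2\delta/3,\ t^*-\delta/3]$, and recall that $Ls\le\delta/3$. Consider the points of $\cB$ with $|\ip ex|<L$. Among them, $R_{u,t}$ contains all points of $E$ and no point with $\ip{w^*}x\ge t^*$. By~\eqref{eq:tails},
\[
\E[(z-\theta)\pi_{u,t}(x)]\le\theta\eps/8-3\theta\eps/4\le-\theta\eps/2 .
\]
The constant polynomial now gives an eigenvalue at most $-3\gamma$. So step~1 returns a test, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $r=K\sqrt d\log(2/\eps)$ and $\cB'=\{x:\|x\|\le r\}$, so that $\pr[x\notin\cB']\le\eps$. Set $\theta=\eps\delta/(12r\sqrt d)$, and let $\gamma$ be as in Proposition~\ref{prop:search}.

The learner maintains subpopulations $\pi_+,\pi_-,\pi_0$ that sum to $1$. They represent predicting $+1$, predicting $-1$, and abstaining. It starts with $\pi_0\equiv1$ and makes the following moves, one at a time, until none applies.
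\begin{enumerate}
\item For either sign, run \textsc{Search} on $\pi_\pm$ with $z=\pm y$. If it returns $T$, move $\pi_\pm T$ from $\pi_\pm$ to $\pi_0$.
\item For either sign and each of the $2d$ functions $T(x)=\1_{\cB'}(x)(1+ax_i/r)/2$, with $a\in\{\pm1\}$, estimate $\E[(\pm y-\theta)\pi_0T]$ to within $\gamma/2$. If an estimate is at least $3\gamma/2$, move $\pi_0T$ from $\pi_0$ to $\pi_\pm$.
\end{enumerate}
It outputs $h=\sign(\pi_+-\pi_-)$.

The potential $\E[(y-\theta)\pi_++(-y-\theta)\pi_-]$ starts at $0$, never exceeds $1$, and increases by at least $\gamma$ in each move. So there are at most $1/\gamma$ moves. This bounds the running time and the cost of evaluating $h$. By a union bound, all calls and estimates succeed with probability at least $0.99$.

At the end, both calls to \textsc{Search} return ``none''. Apply item~2 of Proposition~\ref{prop:search} to $(w^*,t^*)$ and to $(-w^*,-t^*)$, respectively. With (C), this gives
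\begin{equation}\label{eq:wrong}
\E[\pi_+\1\{f=-1\}]+\E[\pi_-\1\{f=1\}]\le3\eps.
\end{equation}
Since the second move does not apply, $|\E[y\pi_0T]|\le\theta+2\gamma\le3\theta$ for all of its functions $T$. Taking sums and differences,
\[
|\E[y\pi_0\1_{\cB'}]|\le6\theta\qquad\text{and}\qquad|\E[y\pi_0\1_{\cB'}x_i]|\le6\theta r\quad\text{for all }i.
\]
Write $\beta(x)=1-2\eta(x)\in[0,1]$, so that $\E[y\mid x]=\beta(x)f(x)$. If $|t^*|\le r$, then
\[
\E\big[\beta\pi_0\1_{\cB'}\,|\ip{w^*}x-t^*|\big]=\E\big[y\pi_0\1_{\cB'}\,(\ip{w^*}x-t^*)\big]\le12\theta r\sqrt d=\eps\delta .
\]
By (C), this implies $\E[\beta\pi_0\1_{\cB'}]\le2\eps$. If $|t^*|>r$, then $f$ is constant on $\cB'$, and $\E[\beta\pi_0\1_{\cB'}]\le6\theta\le2\eps$. In both cases,
\begin{equation}\label{eq:abstain}
\E[\beta\pi_0]\le3\eps.
\end{equation}
Finally, $h(x)\ne f(x)$ implies $\pi_{f(x)}(x)\le1/2$. By~\eqref{eq:wrong} and~\eqref{eq:abstain},
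\[
\pr[h(x)\ne y]-\opt=\E[\beta\,\1\{h\ne f\}]\le2\,\E\big[\beta(x)(1-\pi_{f(x)}(x))\big]\le12\eps.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may decrease $k$ so that $k\le\lceil\log_2(1/\eps)\rceil$. Apply Theorem~\ref{thm:general} with accuracy $\eps/12$ and the parameters given by Facts~\ref{fact:subg} and~\ref{fact:density}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
Let $n=O(d\log(1/\eps)/\eps)$ and $\eps'=1/(300n)$. By Appendix~\ref{app:examples}, the marginals in items~1 and~2 satisfy (A)--(C) at accuracy $\eps'$, with common values of $K$, $k$, $1/\sigma$ and $\log(1/\delta)$ that are $\polylog(d/\eps)$. Each condition is an upper bound on an expectation, so it passes to mixtures.

Run the learner with accuracy $\eps'$. To obtain a halfspace, draw $n$ fresh points and give each a state in $\{+,-,0\}$ with probabilities $\pi_+,\pi_-,\pi_0$. By~\eqref{eq:wrong}, all nonzero states agree with $f$ with probability $0.99$. Linear programming then finds a halfspace $h$ that agrees with them. The standard VC bound gives $\E[(1-\pi_0)\1\{h\ne f\}]\le\eps/2$ with probability $0.99$. By~\eqref{eq:abstain}, the excess error of $h$ is at most $\eps/2+3\eps'\le\eps$.
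\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:intersections}]
Let $z=\1\{y=1\}$, which vanishes outside each of the $m$ halfspaces. Choose $\delta$ so that every slab of width $2\delta$ has mass at most $\eps/m$. Start with $\pi\equiv1$ and run \textsc{Search} with accuracy $\eps/m$ and $\theta=\eps$. Whenever it returns $T$, replace $\pi$ by $\pi(1-T)$ and repeat.

Each step removes mass at least $\gamma$, of which at most an $\eps$ fraction is positive. At the end, $\pi$ has mass at most $2\eps/m$ outside each halfspace. So predicting $+1$ with probability $\pi(x)$ has error at most $3\eps$, and $\sign(\pi-1/2)$ has error at most $6\eps$. Rescaling $\eps$ finishes the proof.
\end{proof}

\section{The Dimension of the Projections: Proof of Theorem~\ref{thm:lower}}

An SQ algorithm with tolerance $\tau$ sees the data only by asking for expectations $\E\phi(x,y)$ of functions $|\phi|\le1$, which it receives up to additive error $\tau$. We hide a hard problem in a cluster whose mass is too small to affect $k$-dimensional densities.

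\paragraph{The marginal.}
Let $d=n^2+1$ and write $x=(x_0,Z)\in\R\times\R^{n\times n}$. Let $\nu$ be the standard Gaussian conditioned on $|x_0|\le5$ and $\|x\|\le4\sqrt d$. This event has probability at least $0.89$. Set $s=n^{-4}$ and $\zeta=s^k$. Independently draw $g\sim\mathcal N(0,I_n)$ and $\xi=(\xi_0,\Xi)$ with $\xi/s\sim\nu$. Let $\mathcal A$ be the event $\|g\|^2\le4n$. If $\mathcal A$ holds, then with probability $\zeta$ output the \emph{cluster} point
\[
x=\big(-6,\ gg^\top/(4n)\big)+\xi.
\]
In all other cases output a \emph{bulk} point $x\sim\nu$.

Cluster points have norm at most $8$, so the distribution is $O(1)$-subgaussian. The projections of $\nu$ have density at most $1$. Hence, for $j\le k$, the $j$-dimensional projections of $x$ have density at most $1+\zeta s^{-j}\le2$.

Condition a standard Gaussian on a two-dimensional projection of norm at most $1$. By Chebyshev's inequality, the event defining $\nu$ still has probability at least $1-1/16-1/9$. So the two-dimensional projections of $x$ have density $\Omega(1)$ on the unit disc. The mean of $x$ has norm $O(\zeta)$, and the eigenvalues of its covariance are $\Theta(1)$ by the tail and density bounds. The affine map to isotropic position therefore changes only constants, and it preserves halfspaces.

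\paragraph{The labels.}
Let $a=1/(18\sqrt n)$. For a unit vector $v\in\R^n$, the target is
\[
f_v(x)=\sign\big(5\sqrt d\,(x_0+6)+v^\top Zv-a^2/(4n)\big).
\]
It equals $+1$ on the bulk, where we set $y=1$. On the cluster it equals the sign of
\[
\ip vg^2-a^2+4n\big(5\sqrt d\,\xi_0+v^\top\Xi v\big).
\]
The last term is $O(n^{-2})$, so its absolute value is at most $a^2/2$. Thus $f_v=-1$ exactly when $\ip vg$ lies in a symmetric interval $I=I_{v,\xi}$ of length between $a$ and $3a$.

Let $\kappa$ be the de la Vall\'ee Poussin kernel whose Fourier transform equals $1$ on $[-\sqrt n,\sqrt n]$ and falls linearly to $0$ at $\pm2\sqrt n$. It is integrable and $|\kappa|\le\sqrt n$, so $|\1_I*\kappa|\le1/6$. On the cluster, let
\[
\E[y\mid g,\xi]=\tfrac12-\psi_v(g,\xi),\qquad\text{where }\psi_v(g,\xi)=(\1_I-\1_I*\kappa)(\ip vg).
\]
This lies in $[-2/3,-1/3]$ when $f_v=-1$, and in $[1/3,2/3]$ otherwise. So the Massart condition holds with $\eta=1/3$.

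\paragraph{Near-orthogonality.}
Choose a set $\mathcal V$ of $M=2^{\Omega(n)}$ unit vectors, with $M\le e^{n/2}$ and $|\ip v{v'}|\le1/2$ for distinct $v,v'$. The Fourier transform of $\1_I-\1_I*\kappa$ is bounded by $1$ and vanishes on $[-\sqrt n,\sqrt n]$. Also $\|\alpha v+\alpha'v'\|^2\ge(\alpha^2+\alpha'^2)/2$. For each fixed $\xi$, Parseval's identity gives
\[
|\E_g[\psi_v\psi_{v'}]|\le\frac1{4\pi^2}\Big(\int_{|\alpha|\ge\sqrt n}e^{-\alpha^2/4}\,d\alpha\Big)^2\le e^{-n/2}.
\]
Since $\E\psi_v^2\le2$, the Gram matrix of the functions $\psi_v$ has norm at most $3$. Consequently,
\begin{equation}\label{eq:bessel}
\sum_{v\in\mathcal V}\big(\E[F\psi_v]\big)^2\le3\qquad\text{for every function }F(g,\xi)\text{ with }|F|\le1.
\end{equation}

\paragraph{The lower bound.}
Let $\tau=M^{-1/4}$. Consider an algorithm that makes at most $1/\tau$ queries of tolerance $\tau$. Answer them using the distribution in which $\psi_v$ is replaced by $0$. This distribution does not depend on $v$, so neither does the output $h$.

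The true value of a query $\phi$ differs from our answer by $\zeta|\E[F\psi_v]|$, where $F=\1_{\mathcal A}\,(\phi(x,1)-\phi(x,-1))/2$ and $x$ is the cluster point. Apply~\eqref{eq:bessel} to these functions, to $\1_{\mathcal A}$, and to $\1_{\mathcal A}h$. Each has correlation above $\tau$ in absolute value with at most $3\sqrt M$ of the $\psi_v$. So for a $1-o(1)$ fraction of the vectors $v$, all answers are valid and
\begin{align*}
\E[\1_{\mathcal A}\,h\,(\tfrac12-\psi_v)]&\le\tfrac12\pr[\mathcal A]+\tau,\\
\E[\1_{\mathcal A}\,f_v\,(\tfrac12-\psi_v)]&\ge\tfrac12\pr[\mathcal A]-\tau+\tfrac23\pr[\mathcal A\text{ and }\ip vg\in I].
\end{align*}
The last probability is $\Omega(a)$. For these $v$, the excess error of $h$ is therefore $\Omega(\zeta/\sqrt n)$, which exceeds $n^{-5k}$ for large $n$. Averaging over the coins of the algorithm extends this to randomized algorithms. \qed

\appendix
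\section{Omitted Technical Lemmas}\label{app:examples}

\begin{fact}\label{fact:subg}
A vector satisfying the concentration condition of Definition~\ref{def:regular} is $O(K)$-dominated.
\end{fact}
\begin{proof}
Multiplying $x$ by an independent random sign makes it centered and does not change any seminorm. We use Talagrand's comparison theorem~\cite{Tal87} in the form of~\cite[Theorem~1.1]{vH25}. It states that a centered vector with these tails satisfies $\E\Phi(x)\le\E\Phi(cKG)$ for every convex $\Phi$, where $c$ is an absolute constant. Take $\Phi(x)=\exp(N(x)/(CK\,\E N(G)))$. The Lipschitz constant of $N$ is at most $\sqrt{\pi/2}\,\E N(G)$. Gaussian concentration therefore gives $\E\Phi(cKG)\le2$ for a large enough absolute constant $C$.
\end{proof}

\begin{fact}\label{fact:density}
The anti-concentration condition of Definition~\ref{def:regular} implies (B) with $\sigma=(\eps/10)^{1/k}/(6U)$ and (C) with $\delta=\eps/(2U)$.
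\end{fact}
\begin{proof}
A ball of radius $\sigma\sqrt{2k}$ in $\R^k$ has volume at most $(4\pi e\sigma^2)^{k/2}\le(6\sigma)^k$. This gives (B), which is vacuous if $k>d$. The one-dimensional density bound gives (C).
\end{proof}

\begin{fact}\label{fact:lc}
An isotropic log-concave vector in $\R^d$ is $O(\log^{3/2}d)$-dominated. For every $k$, it satisfies the anti-concentration condition of Definition~\ref{def:regular} with $U=O(\sqrt k)$.
\end{fact}
\begin{proof}
Let $s_j^2$ be the supremum of $\mathrm{Var}\|x\|$ over isotropic log-concave vectors in $\R^j$. By~\cite[Theorem~1 and Eq.~(3)]{EL14}, every norm $N$ satisfies
\[
\E N(x)\le O\Big(\log d\cdot\sum_{j\le d}s_j^2/j\Big)^{1/2}\,\E N(G),
\]
and seminorms are limits of norms. By~\cite{Kla23}, $s_j^2=O(\log(2j))$. Borell's lemma gives $\pr[N(x)>t\,\E N(x)]\le Ce^{-ct}$ for absolute constants $C,c>0$, and domination follows. A $j$-dimensional projection of $x$ is again isotropic and log-concave, so its density is at most $2^{O(j)}j^{j/2}$~\cite{LV07}.
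\end{proof}

\end{document}
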